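# A Short Proof of the Entropy Bound for Differentially Private Queries and Linear Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Huang, Mitra and Dullerud identified Laplace noise as the entropy minimizer under $\epsilon$-differential privacy for the $\ell_1$-metric on $\mathbb{R}^n$. We prove their lower bound $n+n\ln(2\lambda)$, where $\lambda=1/\epsilon$, by one change of variable and the chain rule. The proof covers one-shot queries with input-independent noise, and the adversary's estimate in every private discrete-time linear feedback system of their model. In both cases the bound is attained. Their one-shot statement also admits input-dependent mean-zero noise. We show that it is false in that generality, and prove a sharp corrected bound.

## I. INTRODUCTION

Differential privacy asks that nearby inputs produce nearly the same output distribution [1]. In its metric version [2], a mechanism $\mathcal M$ on $(\mathbb R^n,\|\cdot\|_1)$ must satisfy

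$$\mathbb P[\mathcal M(x)\in O]\le e^{\epsilon\|x-x'\|_1}\,\mathbb P[\mathcal M(x')\in O] \tag{1}$$

for all inputs $x,x'$ and measurable sets $O$. This forces the output to be uncertain, and one would like to know how little uncertainty suffices.

Wang, Huang, Mitra and Dullerud [3] measured the uncertainty by entropy. They gave a lower bound, attained by Laplace noise, for one-shot queries [3, Theorems 8 and 10] and for linear feedback systems [3, Theorem 15]. The study was continued for distributed control in [4]. Laplace noise is also optimal for the mean-squared error among input-independent noises [5], and for a large class of losses on an interval [6].

The argument of [3] is variational. Two symmetrizations reduce the problem to even noise densities, and a cut-and-paste construction shows that a scalar minimizer is monotone on a half-line. An integral identity and a minimization over the peak value then identify it, and the multi-dimensional minimizer is recovered from its slices. Under an extra integrability assumption, the scalar bound is also the one-dimensional case of Fujita's logarithmic Sobolev inequality [7], which comes from the theory of Hamilton–Jacobi equations.

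Here we bound the entropy of an arbitrary admissible density directly, with no symmetrization, monotonicity or analysis of minimizers. If $f$ is a scalar noise density with distribution function $F$, privacy gives $f\le\epsilon\min(F,1-F)$. Taking logarithms and substituting $u=F(x)$ gives the sharp constant.

The ingredients are known. A one-sided form of the tail estimate is [3, (30)], and the ratio $f/\min(F,1-F)$ is familiar from isoperimetry on the line [8]. The substitution underlies the quantile formula for entropy [9] and the comparison of distributions by dispersion [10]. The simplification comes from applying the two-sided estimate inside the logarithm, which makes the reductions unnecessary.

Two points about the statements in [3] need care. First, $\epsilon$ is a rate in its definitions, as in (1), but a scale in its calculations, where the constraint is $\epsilon|f'|\le f$. We call the scale $\lambda$. Under (1) we have $\lambda=1/\epsilon$, and the printed constant $n+n\ln(2\epsilon)$ is ours with the scale named $\epsilon$. Second, the one-shot bound fails if the noise may depend on the input, so that part of the statement is corrected rather than reproved. The feedback theorem needs no added restriction.

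Section II fixes the definitions. Section III proves the entropy inequality (Lemma 3 and Theorem 4) and applies it to one-shot queries. Section IV describes the feedback system, Section V proves the theorem for it, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

Throughout, $\epsilon>0$, $\lambda=1/\epsilon$ and $\|x\|_1=\sum_i|x_i|$. Densities are probability densities with respect to Lebesgue measure.

**Definition 1:** A function $f:\mathbb R^n\to[0,\infty)$ is *$\lambda$-flat* if

$$f(y)\ge e^{-\|y-x\|_1/\lambda}f(x)\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

A $\lambda$-flat density is positive everywhere and has a Lipschitz logarithm. In particular, it is continuous.

### B. Laplace Distribution

The distribution $\mathrm{Lap}_n(\lambda)$ has density

$$\ell_\lambda(x)=(2\lambda)^{-n}e^{-\|x\|_1/\lambda}.$$

This density is $\lambda$-flat by the triangle inequality. It has mean zero, and $\int\|x\|_1\ell_\lambda(x)\,dx=n\lambda$.

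### C. Differential Privacy

**Definition 2:** A mechanism $\mathcal M$ is *$\epsilon$-differentially private* if it satisfies (1).

For one-shot queries, we assume that $\mathcal M(x)$ has a density $p(x,\cdot)$ on $\mathbb R^n$ and that $p$ is continuous in $x$. (Absolute continuity is assumed in [3].) Then

$$\mathcal M\text{ is $\epsilon$-differentially private}\iff p(\cdot,y)\text{ is $\lambda$-flat for almost every }y. \tag{3}$$

Indeed, for each pair $x,x'$, (1) gives $p(x,y)\le e^{\|x-x'\|_1/\lambda}p(x',y)$ outside a null set of $y$. One null set serves all rational pairs, and continuity extends the inequality to all pairs. The converse follows by integrating over $O$.

The noise is *input-independent* if $p(x,y)=f(y-x)$ for some density $f$. In that case, (3) says that privacy is equivalent to $\lambda$-flatness of $f$.

### D. Entropy

The entropy of a density $f$, or of a random vector with that density, is $H(f)=-\int f\ln f$. It is invariant under translation, and

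$$H(\ell_\lambda)=n+n\ln(2\lambda). \tag{4}$$

Integrating (2) over $y$ shows that a $\lambda$-flat density is at most $(2\lambda)^{-n}$. Thus $-\ln f$ is bounded below, and $H(f)$ is well defined in $(-\infty,+\infty]$.

The output entropy of a one-shot mechanism is $\mathcal H(\mathcal M)=\sup_x H(p(x,\cdot))$, where these entropies are assumed to exist as extended real numbers.

## III. ENTROPY ANALYSIS FOR ONE-SHOT QUERIES

We begin with the scalar case.

**Lemma 3:** Every $\lambda$-flat density $f$ on $\mathbb R$ satisfies $H(f)\ge1+\ln(2\lambda)$.

*Proof:* Let $F(x)=\int_{-\infty}^xf$. Integrating (2) over $y<x$, and then over $y>x$, gives

$$F(x)\ge\lambda f(x),\qquad 1-F(x)\ge\lambda f(x).$$

Substituting $u=F(x)$ and $du=f(x)\,dx$, we obtain

$$H(f)\ge\int_{\mathbb R}f(x)\ln\frac{\lambda}{\min\{F(x),1-F(x)\}}\,dx=2\int_0^{1/2}\ln\frac{\lambda}{u}\,du=1+\ln(2\lambda).\qquad\blacksquare$$

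**Theorem 4:** Every $\lambda$-flat density $f$ on $\mathbb R^n$ satisfies

$$H(f)\ge n+n\ln(2\lambda). \tag{5}$$

*Proof:* Let $X$ have density $f$, let $f_k$ be the marginal density of $(X_1,\dots,X_k)$, and put $f_0=1$. Apply (2) to points whose last $n-k$ coordinates agree, and integrate over those coordinates. This shows that $f_k$ is $\lambda$-flat. Hence, for fixed $x_1,\dots,x_{k-1}$, the conditional density

$$g_k(\,\cdot\mid x_1,\dots,x_{k-1})=\frac{f_k(x_1,\dots,x_{k-1},\,\cdot\,)}{f_{k-1}(x_1,\dots,x_{k-1})}$$

is a $\lambda$-flat density on $\mathbb R$. Now $-\ln f=\sum_k(-\ln g_k)$, and each summand is bounded below. Taking expectations and using Lemma 3,

$$H(f)=\sum_{k=1}^n\mathbb E\,H\big(g_k(\,\cdot\mid X_1,\dots,X_{k-1})\big)\ge n+n\ln(2\lambda).\qquad\blacksquare$$

**Theorem 5:** If $\mathcal M$ is $\epsilon$-differentially private and its noise is input-independent, then $\mathcal H(\mathcal M)\ge n+n\ln(2\lambda)$. Adding $\mathrm{Lap}_n(\lambda)$ noise is $\epsilon$-differentially private and gives equality.

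*Proof:* The noise density $f$ is $\lambda$-flat by (3), and $\mathcal H(\mathcal M)=H(f)$, so Theorem 4 applies. The second claim follows from (3) and (4). $\blacksquare$

The rest of this section concerns input-dependent noise and is not needed for the feedback system. Define

$$\kappa(\mathcal M)=\operatorname*{ess\,sup}_{y}\int_{\mathbb R^n}p(x,y)\,dx\in(0,\infty].$$

Input-independent noise has $\kappa=1$. Rounding the output to a grid preserves privacy and can be done without bias. This is a standard device, used for example in [11] to save random bits. It gives the following counterexample.

**Proposition 6:** For every $c\ge1$ and $\delta>0$, there is an $\epsilon$-differentially private mechanism with mean-zero noise, with $p$ Lipschitz in $x$ and $\kappa(\mathcal M)=c$, such that

$$\mathcal H(\mathcal M)\le n+n\ln(2\lambda)-\ln c+\delta.$$

In particular, privacy and mean-zero noise alone imply no finite lower bound on $\mathcal H$.

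*Proof:* Fix $s>0$ and $0<\eta\le1$, and first take $n=1$. Let $L\sim\mathrm{Lap}_1(\lambda)$, let $U$ be uniform on $[0,1]$, and let $V$ be uniform on $[-\frac12,\frac12]$, all independent. On input $x$, release

$$Y_\eta=s(K+\eta V),\qquad K=\lfloor (x+L)/s+U\rfloor.$$

Since $\mathbb E\lfloor a+U\rfloor=a$ for every real $a$, we have $\mathbb EY_\eta=x$. For $k\in\mathbb Z$,

$$P_k(x):=\mathbb P[K=k]=\int\ell_\lambda(w-x)\max\{0,1-|w/s-k|\}\,dw.$$

This function of $x$ is $\lambda$-flat and Lipschitz, and its integral is $s$. The output density equals $P_k(x)/(s\eta)$ when $|y-sk|<s\eta/2$, and vanishes outside these disjoint intervals. Therefore the mechanism is private, $\kappa=1/\eta$, and $H(Y_\eta)=H(Y_1)+\ln\eta$.

Since $|Y_1-x|\le|L|+3s/2$, nonnegativity of relative entropy gives

$$H(Y_1)\le-\mathbb E\ln\ell_\lambda(Y_1-x)\le1+\ln(2\lambda)+\frac{3s}{2\lambda}.$$

For general $n$, apply this mechanism independently to each coordinate, with $\eta=c^{-1/n}$ and $s=2\lambda\delta/(3n)$. $\blacksquare$

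**Remark 7:** The jumps of $p$ in $y$ play no role. Giving $V$ a smooth density supported in $(-\frac12,\frac12)$ removes them and only lowers the entropy. Thus the reduction to input-independent noise in [3, Lemmas 4–6] cannot hold. Its first step reflects the output about the input, and the privacy check omits the dependence of the reflected point on the input.

Theorem 4 also shows that the loss $\ln\kappa$ in Proposition 6 is the largest possible.

**Theorem 8:** Every $\epsilon$-differentially private mechanism with $\kappa=\kappa(\mathcal M)<\infty$ satisfies

$$\mathcal H(\mathcal M)\ge n+n\ln(2\lambda)-\ln\kappa.$$

*Proof:* Draw the input $X$ from $\mathrm{Lap}_n(r)$, where $r>0$, and let $q$ be the density of $Y=\mathcal M(X)$. By (3), the posterior density

$$h_Y(x)=\ell_r(x)\,p(x,Y)/q(Y)$$

is almost surely $\mu$-flat, where $1/\mu=1/\lambda+1/r$. The variable $W=q(Y)/(\kappa\,\ell_r(X))$ satisfies

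$$\mathbb EW=\frac1\kappa\iint p(x,y)q(y)\,dx\,dy\le1.$$

Using $-\ln W\ge1-W$, we get

$$-\ln p(X,Y)\ge-\ln h_Y(X)-\ln\kappa+1-W.$$

The right side has an integrable negative part, so we may take expectations and use Fubini's theorem. Conditioning on $X$, the left side has expectation at most $\mathcal H(\mathcal M)$. Conditioning on $Y$ and applying Theorem 4, the right side has expectation at least $n+n\ln(2\mu)-\ln\kappa$. Let $r\to\infty$. $\blacksquare$

## IV. DIFFERENTIAL PRIVACY OF THE LINEAR FEEDBACK SYSTEM

The system of [3] has state $x(t)$, noise $\xi(t)$ and public output $z(t)$, all in $\mathbb R^n$. For arbitrary $A,B\in\mathbb R^{n\times n}$ and $t=0,1,\dots$, they satisfy

$$z(t)=x(t)+\xi(t),\qquad x(t+1)=Ax(t)+Bz(t). \tag{6}$$

A mechanism $\mathcal L$ specifies the joint law of the noise sequence. This law does not depend on $x(0)$, but the noise may be correlated over time.

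At time $t$, the adversary has seen $z(0),\dots,z(t)$, and its estimate of $x(0)$ is described by a density $\tilde h_t$. As in the computation [3, (56)], this is the posterior density of $x(0)$ with Lebesgue measure as the prior, and it is assumed to exist.

**Definition 9** ([3, Definitions 11 and 12])**:** The mechanism $\mathcal L$ is *$\epsilon$-differentially private at time $t$* if

$$\tilde h_t(x)\le e^{\epsilon\|x-x'\|_1}\,\tilde h_t(x')\qquad\text{for all }x,x'\in\mathbb R^n. \tag{7}$$

Its *output entropy* at time $t$ is $H(\mathcal L,t)=H(\tilde h_t)$.

Since $\tilde h_t$ depends on the observed history, statements about it are understood for each history.

## V. ENTROPY ANALYSIS FOR THE FEEDBACK SYSTEM

We can now prove the main theorem of [3].

**Theorem 10:** If $\mathcal L$ is $\epsilon$-differentially private at time $t$, then

$$H(\mathcal L,t)\ge n+n\ln(2\lambda).$$

The mechanism given by $\xi(0)\sim\mathrm{Lap}_n(\lambda)$ and $\xi(t+1)=A\xi(t)$ is $\epsilon$-differentially private and attains equality at every $t\ge0$.

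*Proof:* Condition (7) says that $\tilde h_t$ is $\lambda$-flat, so the bound is Theorem 4. For the stated mechanism, (6) gives

$$z(t+1)=Ax(t)+Bz(t)+A\xi(t)=(A+B)z(t).$$

The whole history is therefore a fixed function of $z(0)=x(0)+\xi(0)$. Hence $\tilde h_t(x)=\tilde h_0(x)=\ell_\lambda(z(0)-x)$ for all $t$. This density is $\lambda$-flat and has the entropy (4). $\blacksquare$

**Remark 11:** In [3, (46)], the estimate is written as a conditional expectation. Theorem 10 also holds if $\tilde h_t$ is read as the density of that estimator for a fixed $x(0)$. The lower bound uses only (7), and for the stated mechanism the estimator is $z(0)$, with density $\ell_\lambda(\cdot-x(0))$.

The lower bound needs no assumption on the mean of the noise. The optimal mechanism, which is the one proposed in [3], has $\mathbb E\xi(t)=0$. It satisfies the conditional mean-zero requirement [3, (45)] only when $A=0$.

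## VI. CONCLUSION

The entropy bound $n+n\ln(2\lambda)$ for $\lambda$-flat densities follows from a two-sided tail estimate, the substitution $u=F(x)$ and the chain rule. For privacy in the $\ell_1$-metric, it gives the optimality of Laplace noise for one-shot queries with input-independent noise and for the feedback system of [3]. For input-dependent one-shot noise, the bound must be lowered by $\ln\kappa$. This correction is sharp for every finite $\kappa\ge1$, even among mean-zero mechanisms.
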